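# THE COST OF BRANCH AND BOUND FOR THE RESTRICTED LEAST SQUARES PROBLEM WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clark showed that a branch and bound method for least squares with non-negative parameters need branch only on negative parameters, but found by experiment that its work still grew exponentially. This paper proves that the growth is unavoidable when the columns of the data matrix are given independent, uniformly random signs. For any data with $n$ columns, of full rank and in general position, and for any branching rule, Clark's pruning with the usual bound needs at least $(3/2)^n$ subproblems on average, and at least $2^{n/2-o(n)}$ with probability tending to one. Orthogonal data attain both bounds. Neither exponent changes if the Armstrong–Frome rule is added, or if each bound may take account of any $o(\sqrt{\log n})$ of the sign restrictions. The results extend to differentiable strictly convex objectives with bounded level sets. In that larger class, the second bound can fail when $O(\log n)$ restrictions are allowed.

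## 1. Introduction

1.1. THE PROBLEM. Let $X$ be an $m\times n$ matrix of rank $n$, and let $y\in R^m$. For each $\varepsilon\in\{-1,1\}^n$, consider the problem:

$$\text{Minimize } L(x)=\|y-Xx\|^2,\quad\text{subject to } \varepsilon_jx_j\geqslant0,\ j=1,\dots,n. \tag{$P_\varepsilon$}$$

This is the non-negative least squares problem in which column $j$ of $X$ has been multiplied by $\varepsilon_j$.

Waterman [15] solved it by enumerating up to $2^n$ unrestricted regressions, and Armstrong and Frome [3] pruned the enumeration by branch and bound. Clark [5, Theorem 1] showed that only negative variables need be branched on. His experiments still showed exponential growth, which he attributed to the cost of verifying the optimum, and he went on to an iterative method based on the Kuhn–Tucker conditions. Related iterative methods are now known to be exponential on specially constructed data (De Loera, Haddock and Rademacher [6]; Disser and Mosis [8]). Exponential lower bounds for branch and bound are known for particular families of integer programs (Chvátal [4]; Dey, Dubey and Molinaro [7]).

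The question here is whether better branching or better bounds could have removed the growth which Clark observed. The data are arbitrary, apart from a general position assumption, and only $\varepsilon$ is random. This sign-invariant model was used by Adler, Karp and Shamir [1] and by Todd [14] to obtain quadratic upper bounds for pivoting methods. It gives the opposite answer for branch and bound: no data and no branching rule give a smaller exponent than orthogonal data. The author knows of no earlier lower bound of this kind for the problem.

Section 2 identifies subproblems which no search tree can avoid. Section 3 counts them and obtains the exact optimum for Clark's rule with the usual bound (Theorem 1). Section 4 shows that the exponents survive a large class of stronger pruning rules, including that of Armstrong and Frome (Theorem 2). Section 5 treats other convex objectives, and shows that for these some limit on the class of rules is necessary (Theorem 3).

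1.2. NOTATION. The following conventions are used throughout.

- $[n]=\{1,\dots,n\}$, and $x_J$ is the restriction of $x$ to $J\subseteq[n]$.
- $\lambda^J$ minimizes $L$ subject to $x_J=0$, and $\ell(J)=L(\lambda^J)$. Neither depends on $\varepsilon$, and $\ell$ is non-decreasing in $J$.
- $L^*(\varepsilon)$ is the optimal value of $P_\varepsilon$, and $S(\varepsilon)$ is the set of zero coordinates of its solution.
- Variable $j$ is *negative* at $x$ if $\varepsilon_jx_j<0$.
- $H$ is the binary entropy function, in bits.
- $\mu_p$ is the distribution of a set containing each index independently with probability $p$.
- A *down-set* is a family of sets closed under taking subsets.

The data are always assumed to be in *general position*, meaning that the $2^n$ values $\ell(J)$ are distinct. For each $X$ of rank $n$, this holds for almost all $y$.

The vector $\varepsilon$ is uniformly distributed. By conditioning, the lower bounds therefore apply to any random data which are almost surely of full rank and in general position, and whose distribution is unchanged by negating columns. Independent standard normal data with $m\geqslant n$ are an example.

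1.3. BRANCH AND BOUND. A node of the search is a pair $(J,F)$ of disjoint sets. The variables in $J$ are held at zero, and those in $F$ may no longer be branched on. The root is $(\emptyset,\emptyset)$. Branching on $j\notin J\cup F$ produces the children $(J\cup\{j\},F)$ and $(J,F\cup\{j\})$.

Only the first child needs a new regression, so the number of subproblems equals the number of leaves. Different leaves have different sets $J$.

A *$k$-tree* for $P_\varepsilon$ is such a tree in which every leaf satisfies at least one of the following conditions.

**(C)** No variable outside $F$ is negative at $\lambda^J$.

**(B$_k$)** For some $K\subseteq[n]$ with $|K|\leqslant k$,
$$\min\{L(x)\mid x_J=0,\ \varepsilon_jx_j\geqslant0\text{ for } j\in K\}\geqslant L^*(\varepsilon).$$

Condition (C) is Clark's rule, and includes fathoming by feasibility. Condition (B$_0$) is the usual bound, with the optimal value known in advance.

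The Armstrong–Frome rule abandons $(J,F\cup\{j\})$ when $j$ is negative at $\lambda^J$ and $\lambda^{J\cup\{j\}}$ is feasible or no better than the incumbent. In that case $\ell(J\cup\{j\})\geqslant L^*(\varepsilon)$. By convexity, $\ell(J\cup\{j\})$ is also the minimum in (B$_1$) for $K=\{j\}$. Hence the Armstrong–Frome algorithm produces a 1-tree, with or without Clark's improvement.

Let $N_k(\varepsilon)$ be the least number of leaves in a $k$-tree for $P_\varepsilon$. A lower bound on $N_k$ applies to every choice of nodes and branching variables, even one made with knowledge of the solution.

## 2. Subproblems which cannot be avoided

2.1. OPTIMALITY CONDITIONS. General position gives $\lambda^J_j\neq0$ for $j\notin J$, and $\partial_jL(\lambda^J)\ne0$ for $j\in J$. Otherwise, adding $j$ to $J$ or removing it would leave $\ell$ unchanged.

Let $d^J\in\{-1,1\}^J$ be the vector of signs of $\partial_jL(\lambda^J)$, $j\in J$. Call $J$ *dual feasible* for $\varepsilon$ if $\varepsilon_J=d^J$. The Kuhn–Tucker conditions then give

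$$\ell(J)=\min\{L(x)\mid \varepsilon_jx_j\geqslant0\text{ for }j\in J\}\leqslant L^*(\varepsilon).\tag{1}$$

The first lemma is a form of the unique sink property of Stickney and Watson [12]; see also Szabó and Welzl [13].

LEMMA 1. *The solution of $P_\varepsilon$ is $\lambda^{S(\varepsilon)}$, and $S(\varepsilon)$ is dual feasible. If $W\subseteq[n]$ and $\varepsilon_W$ are fixed, then $\varepsilon\mapsto S(\varepsilon)\setminus W$ is a bijection from the remaining choices of $\varepsilon$ onto the subsets of $[n]\setminus W$.*

PROOF. Write $S=S(\varepsilon)$. At the solution, $\partial_jL=0$ for $j\notin S$ and $\varepsilon_j\partial_jL\geqslant0$ for $j\in S$. This proves the first statement. It also shows that $S$ determines $\varepsilon$, which equals $d^S$ on $S$ and the sign of $\lambda^S$ elsewhere.

The same conditions show that $\lambda^S$ is the unique minimizer of $L$ subject to $x_{S\setminus W}=0$ and $\varepsilon_jx_j\geqslant0$ for $j\in W$. So $\varepsilon_W$ and $S\setminus W$ determine $\lambda^S$, hence $S$, and hence $\varepsilon$. The map is thus injective, and its domain and codomain have the same size. ∎

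In particular, $S(\varepsilon)$ is a uniformly random subset of $[n]$.

2.2. FORCED LEAVES. Call $J$ *$k$-open* for $\varepsilon$ if (B$_k$) fails. Every subset of a $k$-open set is $k$-open.

LEMMA 2. *$N_k(\varepsilon)$ is at least the number of sets which are both dual feasible and $k$-open for $\varepsilon$. Moreover, $N_0(\varepsilon)$ is at least the number of dual feasible sets.*

PROOF. Let $J$ be dual feasible. Descend a $k$-tree from the root, taking the first child exactly when the branching variable belongs to $J$. The descent ends at a leaf $(J',F)$ with $J'\subseteq J$ and $F\cap J=\emptyset$. It is enough to show that $\ell(J')\geqslant\ell(J)$, for then $J'=J$.

If the leaf satisfies (C), then $\varepsilon_j\lambda^{J'}_j\geqslant0$ for all $j\in J$, and (1) gives the inequality. If $J$ is $k$-open, so is $J'$, and (C) is the only possibility. Finally, if $k=0$ and the leaf satisfies (B$_0$), then $\ell(J')\geqslant L^*(\varepsilon)\geqslant\ell(J)$. ∎

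2.3. A COUNTING LEMMA. Nothing need be known about the vectors $d^J$. They are eliminated by the compression technique which Alon [2] and Frankl [11] used for traces of set systems.

LEMMA 3. *For every $A\subseteq\{-1,1\}^n$ there is a down-set $\mathcal D$ of subsets of $[n]$, with $|\mathcal D|=|A|$, such that for every $J$ and every $d\in\{-1,1\}^J$,*
$$|\{\varepsilon\in A\mid\varepsilon_J=d\}|\geqslant|\{D\in\mathcal D\mid D\supseteq J\}|.$$

PROOF. Identify each sign vector with its set of positive coordinates. For a family $A$, let
$$m_A(J)=\min_{G\subseteq J}|\{D\in A\mid D\cap J=G\}|.$$
Compression at $i$ replaces each member $D$ containing $i$ by $D\setminus\{i\}$, unless that set is already a member. This preserves the size of the family.

If $i\notin J$, compression changes none of the counts defining $m_A(J)$. Suppose $i\in J$, and let $G\subseteq J\setminus\{i\}$. The new members with trace $G\cup\{i\}$ on $J$ are those old members $D$ with this trace for which $D\setminus\{i\}$ was also a member. Their number is at most each of the old counts for $G$ and for $G\cup\{i\}$. So compression never increases $m_A(J)$.

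Each compression which changes the family reduces the sum of the sizes of its members. Repeated compression therefore ends in a down-set $\mathcal D$. There, $D\mapsto(D\setminus J)\cup G$ injects the members containing $J$ into those with trace $G$. Thus $m_{\mathcal D}(J)$ is the number of members containing $J$. ∎

## 3. Complexity

Suppose first that the columns of $X$ are orthogonal. Setting one variable to zero then leaves the others unchanged. If $b$ variables are negative at the root, the dual feasible sets are exactly the subsets of these variables. Branching on all $b$ of them gives $2^b$ leaves, each satisfying (C). Hence

$$N_k\leqslant N_0=2^b,\qquad b\text{ binomial with parameters }n,\tfrac12.\tag{2}$$

The next theorem shows that orthogonal data are the most favourable.

THEOREM 1. *Let the data be of full rank and in general position.*

*(a) For $1\leqslant t\leqslant2^n$, the sum of the $t$ smallest values of $N_0(\varepsilon)$ is at least the sum of the $t$ smallest of the numbers $2^{|D|}$, $D\subseteq[n]$.*

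*(b) $\mathrm E\,N_0\geqslant(3/2)^n$.*

*(c) For $0\leqslant\rho\leqslant\frac12$, $\Pr\{N_0\leqslant2^{\rho n}\}\leqslant2^{-(1-H(\rho))n}$.*

*Equality holds in (a) and (b) when the columns are orthogonal.*

PROOF. For any set $A$ of sign vectors, Lemmas 2 and 3 give
$$\sum_{\varepsilon\in A}N_0(\varepsilon)\geqslant\sum_J|\{\varepsilon\in A\mid\varepsilon_J=d^J\}|\geqslant\sum_{D\in\mathcal D}2^{|D|},\tag{3}$$
where $|\mathcal D|=|A|$. This proves (a), and (b) is the case $t=2^n$.

For (c), let $A=\{\varepsilon\mid N_0(\varepsilon)\leqslant2^{\rho n}\}$, supposed non-empty. By (3) and Jensen's inequality, the members of $\mathcal D$ have mean size at most $\rho n$. Let $p_j$ be the proportion of them which contain $j$. Subadditivity and concavity of entropy give
$$\log_2|A|=\log_2|\mathcal D|\leqslant\sum_jH(p_j)\leqslant nH(\rho).$$
The statement about equality follows from (2). ∎

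Since $1-H(\frac12-\delta)\geqslant2\delta^2/\ln2$, part (c) gives
$$\Pr\{N_0\leqslant2^{n/2-s}\}\leqslant e^{-2s^2/n}\qquad(s\geqslant0).$$

## 4. Improved pruning rules

For $k\geqslant1$, a dual feasible set may be pruned, and whether this happens depends on all of $\varepsilon$. The argument of Section 3 is recovered by showing that a large family of sets can be kept open by fixing only a few signs and a lower bound on $L^*$.

Throughout this section, $1\leqslant k=k(n)=o(\sqrt{\log n})$. All asymptotic estimates are uniform in the data.

4.1. GUARDS. Let $J\subseteq S$, let $T$ be disjoint from $S$, and let $\sigma$ be the vector of signs of $\lambda^S$ on $T$. Say that $(T,\sigma)$ *guards* $(J,S)$ if, for every $K$ with $|K|\leqslant k$, there is an $x$ with
$$L(x)\leqslant\ell(S),\qquad x_{J\cup(K\setminus T)}=0,\qquad\sigma_jx_j\geqslant0\ \text{ for }j\in K\cap T.$$
In that case,

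$$\varepsilon_T=\sigma\ \text{ and }\ L^*(\varepsilon)>\ell(S)\quad\Longrightarrow\quad J\text{ is }k\text{-open for }\varepsilon.\tag{4}$$

For $0<q<p<1$, a *$(q,p)$-pair* is a random pair $J\subseteq S$ in which each index, independently, belongs to $J$ with probability $q$ and to $S\setminus J$ with probability $p-q$.

The next proof uses maximal disjoint families in the manner of Erdős and Rado [9].

LEMMA 4. *Fix $q$ and $p$. For all large $n$, with probability at least $1-k(4n)^{-\sqrt n}$, a $(q,p)$-pair has a guard with $|T|\leqslant n^{2/3}$.*

PROOF. A *pattern* $\pi$ consists of a set $C$ and a vector $s\in\{-1,0,1\}^C$. A point $x$ *obeys* $\pi$ if each $x_j$, $j\in C$, is zero or has sign $s_j$. There are at most $(4n)^b$ patterns with $|C|\leqslant b$.

Let $\ell_\pi(W)$ be the minimum of $L$ over the points which obey $\pi$ and vanish on $W$. It is non-decreasing in $W$. Call $K\subseteq[n]\setminus J$ *$\pi$-blocking* if $|K|\leqslant k$ and
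$$\ell_\pi(J\cup K)>\ell_\pi(S).$$
A blocking set cannot be contained in $S$, and in particular is non-empty.

*There are few disjoint blocking sets.* Put $\gamma=(p-q)/(1-q)$. For fixed $\pi$ and $M$, it is claimed that
$$\Pr\{\text{there are }M\text{ disjoint }\pi\text{-blocking sets}\}\leqslant(1-\gamma^k)^M.\tag{5}$$
Condition on $J$. Each other index then belongs to $S$ independently with probability $\gamma$. Among all families of $M$ disjoint non-empty subsets of $[n]\setminus J$, each of size at most $k$, choose $K_1,\dots,K_M$ to maximize $\min_i\ell_\pi(J\cup K_i)$. If there is no such family, there is nothing to prove.

This choice does not depend on $S\setminus J$. If any $M$ disjoint sets are blocking, then so are $K_1,\dots,K_M$, and none of these is contained in $S$. The $M$ events $K_i\not\subseteq S$ are independent, and each has probability at most $1-\gamma^k$. This proves (5).

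Now let
$$r=\lceil2\gamma^{-k}\ln(4n)\rceil,\qquad b_i=(1+kr)^i\lceil\sqrt n\,\rceil.$$
Apply (5) with $M=rb_i$ to every pattern with $|C|\leqslant b_i$, for $i=0,\dots,k-1$. Except with probability
$$\sum_{i<k}(4n)^{b_i}e^{-\gamma^krb_i}\leqslant k(4n)^{-\sqrt n},$$
each such pattern has fewer than $rb_i$ disjoint blocking sets. Assume that this is so.

*Construction of the guard.* Put $C_0=\emptyset$. Given $C_i$, let $\pi_i$ be the pattern of signs of $\lambda^S$ on $C_i$, zeros included. Since $\lambda^S$ obeys $\pi_i$, it follows that $\ell_{\pi_i}(S)=\ell(S)$.

For $i<k$, take a maximal family of disjoint $\pi_i$-blocking sets which avoid $C_i$, and add their union to $C_i$ to obtain $C_{i+1}$. By induction, $|C_i|\leqslant b_i$. Also
$$k\ln(1+kr)=O(k^2+k\ln\ln n)=o(\ln n),$$
so $b_k\leqslant n^{2/3}$ for large $n$. Set $T=C_k\setminus S$, and let $\sigma$ be the signs of $\lambda^S$ on $T$.

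*Verification.* Let $|K|\leqslant k$. It may be assumed that $K\cap J=\emptyset$. If $K\setminus C_i$ is $\pi_i$-blocking and $i<k$, maximality shows that $K$ meets $C_{i+1}\setminus C_i$. If this happens for every $i<k$, then $K\setminus C_k$ is empty, and so is not blocking. Hence, for some $i\leqslant k$, the set $K\setminus C_i$ is not $\pi_i$-blocking.

There is then an $x$ with $L(x)\leqslant\ell(S)$ which obeys $\pi_i$ and vanishes on $J\cup(K\setminus C_i)$. If $j\in K\cap T$, then $\sigma_jx_j\geqslant0$. If $j\in K\setminus T$, then either $j\notin C_i$ or $j\in C_i\cap S$, and in both cases $x_j=0$. So $(T,\sigma)$ is a guard. ∎

LEMMA 5. *Let $(T,\sigma)$ be fixed, and let $\mathcal E$ be an event on which it guards the $(q,p)$-pair $(J,S)$. Suppose that $\alpha=\Pr(\mathcal E)\geqslant3\max(p,1-p)^n$. Then there are a number $\tau$ and a down-set $\mathcal G$ of subsets of $[n]\setminus T$ such that:*

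*(i) $\Pr\{\mathcal E\text{ and }\ell(S)>\tau\}\geqslant\alpha/3$;*

*(ii) $\mu_q(\mathcal G)\geqslant\alpha/3$;*

*(iii) every member of $\mathcal G$ is $k$-open for every $\varepsilon$ with $\varepsilon_T=\sigma$ and $L^*(\varepsilon)>\tau$.*

PROOF. Let $\tau$ be the least number with $\Pr\{\mathcal E\text{ and }\ell(S)\leqslant\tau\}\geqslant\alpha/3$. By general position, each value of $\ell(S)$ has probability at most $\max(p,1-p)^n\leqslant\alpha/3$. This gives (i).

Let $\mathcal G$ consist of all subsets of the sets $J$ which occur on the event $\{\mathcal E\text{ and }\ell(S)\leqslant\tau\}$. Then (ii) holds because $J$ has distribution $\mu_q$, and (iii) follows from (4). ∎

4.2. THE LOWER BOUND. The following case of the FKG inequality [10] is needed. Under a product distribution on a finite product of totally ordered sets, two events which are both increasing, or both decreasing, have probability of intersection at least the product of their probabilities.

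THEOREM 2. *Let $k(n)=o(\sqrt{\log n})$ and $0<\delta<\frac12$. There is an $n_0$, depending only on $\delta$ and the function $k$, such that for $n\geqslant n_0$ and all data of full rank in general position:*

*(a) $\Pr\{N_k\leqslant2^{(1/2-\delta)n}\}\leqslant e^{-\sqrt n}$;*

*(b) $\mathrm E\,N_k\geqslant(\frac32-\delta)^n$.*

By (2), neither $\frac12$ nor $\frac32$ can be increased.

PROOF. Since $N_k$ is non-increasing in $k$, it may be assumed that $k\geqslant1$. There are at most $(4n)^{n^{2/3}}=e^{o(n)}$ pairs $(T,\sigma)$ with $|T|\leqslant n^{2/3}$.

(a) Let $B=\{\varepsilon\mid N_k(\varepsilon)\leqslant2^{(1/2-\delta)n}\}$. Put $S=S(\varepsilon)$, and form $J$ by keeping each member of $S$ independently with probability $\frac12$. By Lemma 1, $(J,S)$ is a $(\frac14,\frac12)$-pair.

Fix $(T,\sigma)$. Let $\mathcal E$ be the event that $\varepsilon\in B$ and $(T,\sigma)$ guards $(J,S)$. It will be shown that
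$$\alpha=\Pr(\mathcal E)\leqslant5e^{-\delta^2n/4}.\tag{6}$$
This is clear if $\alpha<3\cdot2^{-n}$. Otherwise, take $\tau$ and $\mathcal G$ from Lemma 5, and let
$$A=\{\varepsilon\in B\mid\varepsilon_T=\sigma,\ L^*(\varepsilon)>\tau\}.$$
On $\mathcal E$, the solution $\lambda^S$ of $P_\varepsilon$ has signs $\sigma$ on $T$, so $\varepsilon_T=\sigma$. Also $L^*(\varepsilon)=\ell(S)$. Hence $|A|\geqslant2^n\alpha/3$.

Take $\mathcal D$ from Lemma 3 for this $A$. Let $Z$ be the number of pairs $G\subseteq D$ with $G\in\mathcal G$ and $D\in\mathcal D$. By Lemmas 2, 3 and 5(iii),
$$Z\leqslant\sum_{G\in\mathcal G}|\{\varepsilon\in A\mid\varepsilon_G=d^G\}|\leqslant\sum_{\varepsilon\in A}N_k(\varepsilon)\leqslant2^{n+(1/2-\delta)n}.$$

Now let $(G,D)$ be a new $(\frac14,\frac12)$-pair. Order the three states of an index as: outside $D$, in $D\setminus G$, in $G$. The events $G\in\mathcal G$ and $D\in\mathcal D$ are both decreasing, so they occur together with probability at least $\alpha^2/9$.

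On the other hand, each particular pair has probability $2^{-n-|D|}$. Treating the case $|D|<(1-\delta)n/2$ separately by Hoeffding's inequality gives
$$\frac{\alpha^2}9\leqslant e^{-\delta^2n/2}+Z\,2^{-n-(1-\delta)n/2}\leqslant e^{-\delta^2n/2}+2^{-\delta n/2}\leqslant2e^{-\delta^2n/2}.$$
This proves (6). Summing over $(T,\sigma)$ and using Lemma 4,
$$\Pr(B)\leqslant k(4n)^{-\sqrt n}+e^{o(n)-\delta^2n/4}\leqslant e^{-\sqrt n}$$
for large $n$.

(b) Put $\xi=\delta/2$ and $p=(1+\xi)/3$, and let $(J,S)$ be a $(\frac13,p)$-pair. By Lemma 4, some fixed $(T,\sigma)$ with $|T|\leqslant n^{2/3}$ guards it with probability $\alpha\geqslant e^{-o(n)}$. For large $n$, Lemma 5 applies to this event and supplies $\tau$ and $\mathcal G$.

Let
$$\mathcal U=\{U\subseteq[n]\setminus T\mid\ell(U)>\tau\}.$$
By Lemma 5(i), $\mu_p(\mathcal U)\geqslant\alpha/3$. Comparing the probabilities of individual sets gives $\mu_{1/3}(\mathcal U)\geqslant(1+\xi)^{-n}\alpha/3$. The measures of $\mathcal G$ and $\mathcal U$ can only increase when the ground set is reduced to $[n]\setminus T$.

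Assign each index of $[n]\setminus T$, independently and uniformly, to one of three ordered states: in $G$, in neither set, in $U$. The events $G\in\mathcal G$ and $U\in\mathcal U$ are both increasing. Hence the number of disjoint pairs $(G,U)\in\mathcal G\times\mathcal U$ is at least
$$3^{n-|T|}(1+\xi)^{-n}\alpha^2/9.$$

For each such pair, Lemma 1 with $W=G\cup T$ gives exactly one $\varepsilon$ with
$$\varepsilon_G=d^G,\qquad\varepsilon_T=\sigma,\qquad S(\varepsilon)\setminus W=U.$$
Then $L^*(\varepsilon)\geqslant\ell(U)>\tau$, so $G$ is both dual feasible and $k$-open for $\varepsilon$. Different pairs $(G,U)$ give different pairs $(G,\varepsilon)$. By Lemma 2,
$$\mathrm E\,N_k\geqslant\left(\frac3{2(1+\xi)}\right)^ne^{-o(n)}.$$
The base is at least $\frac32-\frac34\delta$, and (b) follows. ∎

## 5. Extension to other problems

Clark [5, Section 5] observed that his method applies to other strictly convex objectives. The lower bounds of Theorems 1 and 2 do so as well. Their proofs use only that $L$ is differentiable and strictly convex on $R^n$, has bounded level sets, and is in general position.

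In this class, the range of $k$ in Theorem 2(a) cannot be extended to all $k=O(\log n)$.

THEOREM 3. *For an infinite sequence of $n$, there are $k=O(\log n)$ and smooth strictly convex functions $L$, with bounded level sets and in general position, for which $\Pr\{N_k\leqslant2^{0.46n}\}\to1$.*

PROOF. Let $w$ be a large odd integer. Divide $n=2wg$ variables into $g$ blocks $(u,v)\in R^w\times R^w$, and put
$$t(u)=\frac1w\sum_iu_i-\frac58,\qquad Q(u,v)=\sum_i(u_i-1)^2+\sum_j(v_j-t(u))^2.$$
Let $L$ be the sum of $\exp Q$ over the blocks. Each subproblem separates into minimizations of $Q$.

Suppose that proportions $a$ of the $u_i$ and $b$ of the $v_j$ in a block are held at zero. At the minimum, the remaining $u_i$ equal $1-bt$, the remaining $v_j$ equal $t$, and $Q=wh(a,b)$, where
$$t=\frac{3/8-a}{1+b(1-a)},\qquad h(a,b)=a+\frac{b(3/8-a)^2}{1+b(1-a)}.$$
Thus the free $u_i$ are positive. The free $v_j$ have the sign of $\frac38-a$, which is non-zero because $w$ is odd. At the variables held at zero, $\partial Q/\partial u_i=-2(1-bt)$ and $\partial Q/\partial v_j=-2t$.

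Given $\varepsilon$, let $a^*$ be the proportion of the $u_i$ in the block with prescribed sign $-1$. Let $b^*$ be the proportion of the $v_j$ with prescribed sign $+1$. If $a^*>\frac38$, the Kuhn–Tucker conditions show that the minimum of $Q$ under all $2w$ sign restrictions is $wh(a^*,b^*)$. If $\beta w$ of the $v_j$ with prescribed sign $-1$ are also held at zero, the minimum becomes $wh(a^*,b^*+\beta)$.

The function $h$ is continuous and non-decreasing in $b$, and $h(\frac12,b)$ is strictly increasing. So, for every sufficiently small fixed $c>0$,
$$h(a,b+\beta)>h(a',b')+c\tag{7}$$
whenever $a,b,a',b'$ are within $c$ of $\frac12$ and $\frac1{20}\leqslant\beta\leqslant1-b$.

Take $g=\lfloor e^{c^2w}\rfloor$ and $k=2w=O(\log n)$. By Hoeffding's inequality, with probability tending to one, $a^*$ and $b^*$ are within $c$ of $\frac12$ in every block. Assume this, and process the blocks in turn.

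In each block, first branch on every $u_i$ with prescribed sign $-1$. This fixes $a$, and hence the sign of the free $v_j$. Then branch on the negative $v_j$.

- If $a>\frac38$, these are the $b^*w$ variables with prescribed sign $+1$.
- If $a<\frac38$, they are the variables with prescribed sign $-1$. Stop as soon as $\lceil w/20\rceil$ of them are held at zero. By (7) and $g<e^{cw}$, condition (B$_k$) then holds strictly, with $K$ equal to the block.

A node which passes through all the blocks satisfies (C).

The number of possible zero sets in one block is at most
$$2^{(1/2+c)w}\left[\sum_{i>3w/8}\binom{\lfloor(1/2+c)w\rfloor}{i}+\sum_{i\leqslant\lceil w/20\rceil}\binom wi\right].$$
Since $\frac12H(\frac34)<0.41$ and $H(\frac1{20})<0.29$, this is at most $2^{0.92w}$ for small $c$ and large $w$. The tree therefore has at most $2^{0.92wg}=2^{0.46n}$ leaves.

Finally, add a small linear term $z^{\mathrm T}x$ to $L$. The signs of the free coordinates and the strict inequalities in (B$_k$) persist, so all these trees remain valid. As a function of $z$, the value $\ell(J)$ has gradient $\lambda^J$, whose zero set is exactly $J$ for small $z$. Each equation $\ell(J)=\ell(J')$ with $J\neq J'$ thus holds only on a nowhere dense set near the origin. A suitable $z$ gives general position. ∎

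## 6. Conclusion

Under random signs, Clark's explanation of his experiments is confirmed in a strong form. Even with the optimum known in advance and the best possible branching, verification takes $2^{n/2-o(n)}$ subproblems with high probability, for all data of full rank in general position. The theorems make no claim about distributions which lack the sign symmetry, such as those of matrices with positive entries.

The contrast with the Kuhn–Tucker test is large. By (1), applied to $S(\varepsilon)$, every proper subset $J$ of $S(\varepsilon)$ has a variable of $S(\varepsilon)\setminus J$ which is negative at $\lambda^J$. So Clark's final algorithm, with the best choices, solves at most $|S(\varepsilon)|+1$ subproblems, which is $n/2+1$ on average.

In the present terms, that test is condition (B$_k$) at the root with $K=S(\varepsilon)$, and it uses about $n/2$ restrictions at once. For general convex objectives, Theorems 2 and 3 show that the exponent $\frac12$ first becomes improvable when $k$ is of order between $\sqrt{\log n}$ and $\log n$. For least squares itself, the corresponding order of $k$ remains open.
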